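\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\bm e}
\newcommand{\vv}{\bm v\bm v^T}
\newcommand{\sg}{\bm\varsigma}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\step}[1]{\medskip\noindent\textit{#1.}}

\begin{document}
\title{Perfect on-line learning in wide ReLU soft committee machines using learning rate adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a ReLU soft committee machine that learns an orthonormal teacher of the same width $K$ from Gaussian inputs and noise-free labels. This model has spurious local minima. We prove that, for large $K$, they can be avoided through the learning rate alone. From a random initialization, on-line gradient descent with a suitable schedule converges to the teacher with probability close to one. Exponential convergence sets in after $O(K^5N\log N)$ examples, provided that the input dimension $N$ exceeds a threshold depending on $K$, which we do not estimate. The schedule depends only on time and on the student's own weights. It keeps the learning rate near $8/((\pi-1)K)$, where the symmetric plateau is marginally stable, until every student unit has selected its own teacher unit with the correct sign.
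\end{abstract}

\section{Introduction}
The statistical physics of on-line learning describes a Soft Committee Machine (SCM) by differential equations for its order parameters \cite{BS,SS}, which become exact in high dimension \cite{RU,Goldt}. Straat and Biehl \cite{SB} derived these equations for Rectified Linear Units (ReLU). With two hidden units and initial overlaps $R_{in}=10^{-3}\delta_{in}$, they found a plateau followed by specialization. Beyond the perceptron, they left open the term quadratic in the learning rate $\eta$, and with it the study of learning rate adaptation.

In wider networks, specialization need not lead to the teacher. A student of matching width $K$ has spurious local minima for $6\le K\le20$ \cite{SaSh} and for large $K$ \cite{AF}. In simulations, gradient flow from a random start frequently ends in minima with anti-aligned units \cite{HLS}. Convergence to a ReLU teacher has been proved for one teacher unit \cite{XD}, for two units \cite{LLWW}, and from a symmetric initialization built from the teacher \cite{Tian}. Other guarantees use a tensor initialization \cite{Zhong}, a different objective \cite{GLM}, a much wider student \cite{LMZ,AS}, or an algorithm designed for the problem \cite{DDWZ}. We know of no guarantee with nearly linear sample size in $N$ for the unmodified on-line update at large matching width from a random start.

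Here we obtain one by adapting the learning rate. Without the $\eta^2$ term, a schedule merely reparametrizes time. With it, the learning rate acts like a temperature, and a large value can stabilize the plateau, as is known for sigmoidal units \cite{SS}. For off-line learning with ReLU, Oostwal et al.\ \cite{OSB} found competing states of positive and negative specialization, whose errors coincide as $K\to\infty$. We work so close to the transition that a quadratic term of size $1/K$ decides the sign. Such terms are familiar from permutation symmetry breaking in committee machines \cite{BSA}, and annealing through a transition to obtain an assignment goes back to Potts networks \cite{PS}. Schedules for the SCM were optimized for speed in \cite{SR}.

\section{Macroscopic ReLU dynamics at finite learning rate}
For an input $\bm\xi\sim\mathcal N(0,I_N)$, teacher and student compute
\[
\tau=\sum_{n=1}^Kg(y_n),\quad y_n=\bm B_n\cdot\bm\xi,\qquad
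\sigma=\sum_{i=1}^Kg(x_i),\quad x_i=\bm J_i\cdot\bm\xi,
\]
where $g(x)=x\theta(x)$, $\theta$ is the step function, and the $\bm B_n$ are orthonormal. The initial weights are independent, $\bm J_i^0\sim\mathcal N(0,I_N/N)$. With $r=\sigma-\tau$, each new example gives the update
\begin{equation}\label{sgd}
\bm J_i^{\mu+1}=\bm J_i^\mu-\frac\eta N\,r^\mu\,\theta(x_i^\mu)\,\bm\xi^\mu .
\end{equation}
A \emph{schedule} is a finite list of phases. In the last two phases $\eta$ is constant. In each earlier phase
\begin{equation}\label{rate}
\eta=\kappa\big/\big|\textstyle\sum_i\bm J_i\big|^2,
\end{equation}
with a constant $\kappa$ that depends on the phase. A phase ends after a prescribed number of examples, or when one of the norms $|\bm J_i|$ has grown by a prescribed amount during that phase. The last phase does not end.

\begin{theorem}\label{main}
For every $p_0>0$ there is $K_0$, and for every $K\ge K_0$ there is $N_0$, such that the following holds for $N\ge N_0$. There is a schedule, depending only on $(p_0,K,N)$, for which with probability at least $1-p_0$, after relabeling the teacher units,
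\[
\sum_{i=1}^K|\bm J_i^\mu-\bm B_i|^2\le\exp\Big(-\frac{\mu-\mu_*}{30KN}\Big)
\qquad\text{for all }\mu\ge\mu_*=CK^5N\log N .
\]
Here $C$ is an absolute constant.
\end{theorem}

The order parameters are $Q_{ij}=\bm J_i\cdot\bm J_j$ and $R_{in}=\bm J_i\cdot\bm B_n$. We write
\[
S=Q-RR^T,\quad a_i=\sqrt{Q_{ii}},\quad \Gamma_{ij}=\frac{Q_{ij}}{a_ia_j},\quad \rho_{in}=\frac{R_{in}}{a_i},\quad m=\sum_ia_i-K .
\]
Let $\e=(1,\dots,1)^T/\sqrt K$ and $P=I-\e\e^T$, and let $\e_i$ be the standard basis. Scalar functions and the powers $V^{\circ j}$ act entrywise on matrices. The Frobenius product and norm are $V\cdot V'$ and $|V|$, and $\|\cdot\|$ is the operator norm.

The three-dimensional averages in \cite{SB} amount to the identity
$2\pi\langle\theta(\bm J\cdot\bm\xi)g(\bm B\cdot\bm\xi)\bm\xi\rangle=(\pi-\phi)\bm B+|\bm B|\sin\phi\,\bm J/|\bm J|$, where $\phi$ is the angle between $\bm J$ and $\bm B$. With $\alpha=\mu/N$, $dt=\eta\,d\alpha/(2\pi)$ and $\bm\theta=(\theta(x_i))_i$, the complete equations are therefore
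\begin{equation}\label{ode}
\begin{aligned}
\dot R&=-\tfrac{\pi K}2\,\e(\e^TR-\e^T)-GR+\arcsin\rho,\\
\dot S&=-\tfrac{\pi K}2(\e\e^TS+S\e\e^T)-GS-SG+2\pi\eta\,\langle r^2\bm\theta\bm\theta^T\rangle ,
\end{aligned}
\end{equation}
where
\begin{equation}\label{G}
G=\arcsin\Gamma+\diag(d_i),\qquad
a_id_i=m+\sum_ja_j\Big(\sqrt{1-\Gamma_{ij}^2}-1\Big)-\sum_n\Big(\sqrt{1-\rho_{in}^2}-1\Big).
\end{equation}
The last term of \eqref{ode} is the $\eta^2$ term. The system commutes with independent permutations of student and teacher units.

Within a phase, $z=(Q,R)$ is a Markov chain. Its increments are $N^{-1}(\text{drift}+\text{martingale difference})+O(N^{-2})$. On compact subsets of $\{S\succ0\}$ the drift is smooth and all moments of the martingale differences are bounded. By the inequalities of Doob and Gronwall, the chain follows \eqref{ode} on bounded intervals of $\alpha$, in probability as $N\to\infty$. We use this for all phases of bounded duration.

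\section{Reduced dynamics near the critical plateau}
Specialization is measured by $X=PRP$. Put $W=KX$ and $s=t/K^2$, and let a prime on a time-dependent quantity denote $d/ds$. We work on the convex set
\[
\cK=\{P(\Delta+Z)P:\ \Delta\text{ diagonal},\ \|\Delta\|\le C_1,\ |Z|\le C_1\}.
\]
Any fixed $C_1$ is allowed, and we take $C_1=10$ unless stated otherwise. Implied constants do not depend on $K$.

\begin{proposition}\label{red}
For large $K$ there is $\kappa_K$ such that the following holds under \eqref{rate} with $\kappa=\kappa_K+O(K^{-2})$.

\textup{(i)} System \eqref{ode} has a locally invariant manifold which is a permutation-equivariant graph over a neighborhood of $\cK$. On it, $\eta=(1+o(1))\,8/((\pi-1)K)$. A solution starting at a small distance $d$ from the manifold stays within $Cde^{-ct}$ of a solution on it, as long as the latter remains in $\cK$. A change of $\kappa$ moves the manifold by $O(K^{-2})$. The solution starting at $(Q,R)=(I,0)$ converges to the point $W=0$.

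\textup{(ii)} On the manifold, $W'=\Phi(W)$ with
\begin{equation}\label{nf}
\Phi(W)=\gamma W+P\big[\varphi(W)-A_1WW^TW+A_2\diag(WW^T)W+A_3W\diag(W^TW)\big]P+\mathcal E(W).
\end{equation}
Here $\varphi(w)=\beta w^2+\beta_1w^3$ and, with bounded constants $C_2,C_3,C_4$,
\[
\gamma=\gamma_0+A_0\frac{|W|^2}K+\frac1{\sqrt K}\Big(C_2\frac{|W|^4}{K^2}+C_3\frac{\sum W_{in}^3}K\Big),\qquad
\beta=\beta_0+C_4\frac{|W|^2}{K^{3/2}} .
\]
Any $\gamma_0\in[-1,1]$ can be selected through $\kappa$. As $K\to\infty$, we have $\beta_0\to\frac12$, $\beta_1\to\frac16$, $A_3\to0$ and
\[
A_0\to\frac{\pi+2}{\pi^2+2\pi-6}-\frac1\pi\approx0.188,\quad
A_1\to\frac\pi{2\pi-2}\approx0.733,\quad
A_2\to\frac\pi{2\pi-2}-1+\frac1\pi\approx0.052 .
\]
The remainder is equivariant, $\mathcal E(0)=0$, and $\|D\mathcal E\|=O(K^{-1})$, $\|D^2\mathcal E\|=O(K^{-1/2})$ on $\cK$.

\textup{(iii)} For $W,\tilde W\in\cK$ with rows $W_i,\tilde W_i$ and $|W-\tilde W|=O(1)$,
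\[
K^2\big(a_i(W)-a_i(\tilde W)\big)=\big(|W_i|^2-|\tilde W_i|^2\big)/\pi+o(1).
\]
\end{proposition}

\begin{proof}
\textit{Uniform bounds.} Define coordinates by
\[
R=X+\bm p\e^T+\e(\e+\bm w)^T,\qquad S\e=S_0\e+\bm q,\qquad PSP=S_1P+U,
\]
with $\bm p,\bm q\perp\e$ and $\tr U=0$, and use $m$ in place of $S_1$. Distances are Euclidean in these coordinates. A fully symmetric state has $X=U=0$, $\bm p=\bm q=0$ and $\bm w=w_0\e$. Let $(w_0,S_0,m,\kappa)$ range over a compact set with $S_0>0$, and take a complex ball of small fixed radius around such a state. The following estimates hold for the analytic continuation to this ball, and hence for derivatives. Solving $\sum\sqrt{Q_{ii}}=K+m$ gives $S_1=1+O(1/K)$. Thus $R$, $Q-I$ and $G-(\frac\pi2-1+m)I$ have bounded Frobenius norm.

The correlation matrix $\mathcal C$ of the $2K$ fields satisfies $|\mathcal C-I|=O(1)$. For real states its eigenvalues $l_j$ are bounded away from zero. For small $c>0$, the $(1+c)$-th moment of its density relative to independent fields is
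\[
\prod_jl_j^{-c/2}\big(1-c(l_j-1)\big)^{-1/2}=\prod_j\big(1+O((l_j-1)^2)\big)=O(1).
\]
For complex states, the modulus of the density is at most $\exp O(|\operatorname{Im}\mathcal C^{-1}|^2)$ times the real density with inverse covariance $\operatorname{Re}\mathcal C^{-1}$. By H\"older's inequality, every average is thus bounded by a constant times a fixed $L^j$ norm computed for independent fields.

Write $2\bm\theta=\sqrt K\e+\sg$, so that $\sg$ is the vector of signs. In all these norms, $r=O(\sqrt K)$, $\bm n\cdot\sg=O(1)$ for unit vectors $\bm n$, and $\sg^TM\sg=O(1)$ if $\tr M=0$ and $|M|=1$. It follows from \eqref{ode} that $\dot X,\dot{\bm p},\dot U=O(1)$ and that, up to $O(K^{-1/2})$,
\begin{equation}\label{stiff}
\begin{gathered}
\dot{\bm w}/K=-\tfrac\pi2\bm w,\qquad \dot{\bm q}/K=-\tfrac\pi2\bm q,\qquad \dot S_0/K=2T-\pi S_0,\\
\dot m/K=2T-\tfrac\pi2\big(S_0+\bm w\cdot(\e+\bm w)\big)-\tfrac\pi2+1-m ,
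\end{gathered}
\end{equation}
where $T=\frac\pi4\eta\langle r^2\rangle$. With $\psi(c)=\sqrt{1-c^2}+c\arcsin c-1$ we have
\begin{equation}\label{loss}
2\pi\langle r^2\rangle=m^2+\tfrac{\pi K}2(S_0+|\bm w|^2)+\sum_{i,j}a_ia_j\psi(\Gamma_{ij})-2\sum_{i,n}a_i\psi(\rho_{in})+K\psi(1),
\end{equation}
and hence
\begin{equation}\label{T}
T=\frac\kappa8\,\frac{\frac\pi2(S_0+|\bm w|^2)+\pi-2}{S_0+|\e+\bm w|^2}+O(1/K).
\end{equation}

\step{The plateau} On fully symmetric states, the limit of \eqref{stiff} is triangular in $(w_0,S_0,m)$. It has a hyperbolic equilibrium that attracts all states with $S_0>0$. There $w_0=0$, $S_0=2T/\pi$ and $m=T+1-\pi/2$, where $S_0$ is the positive root of $4\pi S_0(S_0+1)=\kappa(\frac\pi2S_0+\pi-2)$. For large $K$, the state $(Q,R)=(I,0)$ is therefore attracted by a nearby equilibrium, the plateau. The eigenvalue of $X$ at the plateau is $1-T+O(K^{-1/2})$, and $dT/d\kappa$ is positive and bounded away from zero. Let $\kappa_K$ be the zero of this eigenvalue. Then $\kappa_K\to8(1+2/\pi)/(\pi-1)$, which gives the stated value of $\eta$.

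\step{Finitely many units} Take $\kappa=\kappa_K$ and fix $\ell$. For $\ell\times\ell$ matrices $(R^\circ,S^\circ)$ near $(0,I)$ consider the \emph{local system}
\begin{equation}\label{loc}
\dot R^\circ=-G^\circ R^\circ+\arcsin\rho^\circ,\qquad
\dot S^\circ=-G^\circ S^\circ-S^\circ G^\circ+\tfrac4\pi\arcsin\Gamma^\circ ,
\end{equation}
where $G^\circ$ is given by \eqref{G} with $m=2-\pi/2$. Embed it by padding with zeros and putting $X=PR^\circ P$, taking for $U$ the traceless part of $P(S^\circ-I)P$ on $\e^\perp$, and leaving the other coordinates at their plateau values. Up to $O(K^{-1/2})$ in Frobenius norm, we then have
\[
R=(R^\circ\oplus0)+\e\e^T,\qquad Q=(Q^\circ\oplus I)+\tfrac2\pi\e\e^T,\qquad G=(G^\circ\oplus I)+\tfrac2\pi\e\e^T .
\]
The $\e^\perp$ block of the $\eta^2$ term is $2\mathcal T$, with $\mathcal T=\frac\pi4\eta P\langle r^2\sg\sg^T\rangle P$. By symmetry in the other units, its traceless part is determined, up to $O(K^{-1/2})$, by averages $K^{-1}\langle r^2F\rangle$, where $F$ depends on the first $\ell$ signs. A change of $\mathcal C$ by $O(K^{-1/2})$ makes the $2\ell$ selected fields independent of the rest, and they contribute $O(1)$ to $r$. So $K^{-1}\langle r^2F\rangle=K^{-1}\langle r^2\rangle\langle F\rangle+O(K^{-1/2})$. Since $\langle\sg\sg^T\rangle=\frac2\pi\arcsin\Gamma$, the embedded local system satisfies the equations for $(X,\bm p,U)$, and the remaining equations divided by $K$, with defect $O(K^{-1/2})$.

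In \eqref{loc}, $R^\circ$ has eigenvalue zero. Diagonal and off-diagonal entries of $S^\circ$ have eigenvalues $-\pi/2$ and $-4+4/\pi$. Setting $\dot S^\circ=0$ at second order gives
\[
a_i=1+|R_i^\circ|^2/\pi,\qquad G^\circ_{ii}=1+(1-2/\pi)|R^\circ_i|^2,\qquad \Gamma^\circ_{ij}=\frac{\pi}{2\pi-2}\,R_i^\circ\cdot R_j^\circ\quad(i\ne j).
\]
Inserting this into the first equation gives the cubic terms in the bracket of \eqref{nf}, with the limiting coefficients. On the center manifold of \eqref{loc} the vector field is odd in $R^\circ$, the norms are even, and the Taylor expansions decouple over direct sums $R^\circ_1\oplus R^\circ_2$.

\step{The center manifold} Let $z_\perp$ be the deviation from the plateau in all coordinates except $X$. Then $\dot z_\perp=\Lambda(L_\perp z_\perp+\mathcal N)$, where $\Lambda=1$ on $(\bm p,U)$ and $\Lambda=K$ on the others. Both $\mathcal N$ and $\dot X$ are of second order in $(X,z_\perp,\kappa-\kappa_K)$ and have uniformly bounded derivatives. Linearizing \eqref{ode} gives $\dot{\bm p}=-\bm p-\bm q+O(K^{-1/2})|z_\perp|$. On the two irreducible components of $U$, the diagonal blocks are given by the two eigenvalues just found. Together with \eqref{stiff}, this shows that $L_\perp$ is, up to $O(K^{-1/2})$, a bounded block triangular matrix with fixed negative scalars on the diagonal. Variation of constants and a Neumann series give
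\[
\|e^{t\Lambda L_\perp}\|\le Ce^{-ct},\qquad \int_0^\infty e^{ct}\|e^{t\Lambda L_\perp}\Lambda\|\,dt\le C,\qquad\|L_\perp^{-1}\|\le C .
\]
The Lyapunov--Perron construction \cite{Van}, with a radial cutoff, yields an equivariant $C^8$ center manifold $z_\perp(X,\kappa)$ with exponential tracking. Its estimates use only these constants and the derivative bounds. Its radius, its $C^8$ norm and the tracking constants are therefore independent of $K$. Since $|X|=O(K^{-1/2})$ on $\cK$, this proves (i).

The Taylor coefficients of the manifold are found recursively by inverting $L_\perp$. For $X=PR^\circ P$ they therefore agree with the embedded local ones up to $O(K^{-1/2})$, and so do those of the reduced vector field. Changing $\kappa$ by $O(K^{-2})$ changes them by $O(K^{-2})$.

\step{Taylor coefficients} A basis of the permutation-invariant $j$-linear forms on $\e^\perp$ is indexed by the partitions of $\{1,\dots,j\}$ without singletons, with one summation index for each block. These forms are independent already on zero-sum vectors supported on $j$ coordinates. Consequently, the degree $d$ term of the reduced field $\dot X$, paired with a test matrix, is a combination of \emph{graph sums}. The graphs are bipartite multigraphs with $d+1$ edges and minimum degree two. Each vertex is a summation index, one edge carries the test matrix, and the others carry $X$.

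For $d\le6$ the coefficients can be read off from boundedly many units, so they are bounded. The comparison with \eqref{loc} shows that they are $O(K^{-1/2})$ if $d$ is even or if the graph is disconnected. For $d\le3$ the possible terms are $X$, $PX^{\circ2}P$, $|X|^2X$ and the four cubic terms in the bracket of \eqref{nf}.

Two coefficients are needed more precisely. The first is that of $PX^{\circ2}P$. It arises only from $\arcsin\rho$, expanded at the plateau value $\rho_{in}=(1+o(1))/K$, and equals $(1+o(1))/(2K)$.

The second is that of $|X|^2X$. Take $X=\frac h2(\e_1-\e_2)(\e_1-\e_2)^T$, and let $[f]$ be the coefficient of $h^2$ in a quantity $f$ on the manifold. At this order $z_\perp$ is stationary. A star marks the common values of $a,\Gamma,\rho$ among the units $3,\dots,K$, and the eigenvalues of $G,S,\mathcal T$ on zero-sum vectors supported there. The coefficient sought is the change in the growth rate of $X$ on these units,
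\[
\big[a_*^{-1}(1-\rho_*^2)^{-1/2}-G_*\big],\qquad\text{where}\quad G_*S_*=\mathcal T_*,\quad S_*=a_*^2(1-\Gamma_*).
\]
The local comparison gives $[\rho_*],[\Gamma_*],[w_0]=O(K^{-3/2})$ and $[m]=O(K^{-1/2})$, using the $\bm w$ equation for $w_0$. It also gives $[a_1+a_2]=1/\pi+o(1)$, so $[a_*]=-(1+o(1))/(\pi K)$. Moreover, the traceless part of $\mathcal T$ has trace $O(K^{-1/2})$ on the span of $P\e_1,P\e_2$. With $\Sigma=\e\cdot\sg$, this and the $S_0$ equation give, up to $O(K^{-3/2})$,
\[
[\mathcal T_*]=\Big[\frac{\pi\eta}4\,\frac{\langle r^2(K-\Sigma^2)\rangle}{K-1}\Big],\qquad
\frac\pi2[S_0]=\Big[\frac{\pi\eta}4\big\langle r^2(1+\Sigma/\sqrt K)^2\big\rangle\Big].
\]
Both functions in brackets are permutation invariant and equal $T+O(K^{-1/2})$. Their change is the direct effect of $X$ at fixed $Q$ plus the linear response to $[w_0],[S_0],[m]$.

By \eqref{loss}, the direct effect on $T$ is $-(1+o(1))/((\pi-1)K)$. The direct effect on $\langle r^2\Sigma\rangle$ and $\langle r^2\Sigma^2\rangle$ is $O(1)$, which is negligible. Indeed, $X$ changes only the correlation of the pair $(x_1-x_2,\,y_1-y_2)$, which is independent of the other coordinates. Only products containing both a student and a teacher unit from $\{1,2\}$ are affected, and these are $O(1)$ in $L^2$. Finally, \eqref{G} gives $[m]=O(|[\mathcal T_*]|+1/K)$, and \eqref{T} gives $\frac2\pi\,\partial T/\partial S_0\to\frac1{\pi-1}-\frac2{\pi+2}$. Solving the linear equations,
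\[
K[\mathcal T_*]\to-\frac{1/(\pi-1)}{1-\frac1{\pi-1}+\frac2{\pi+2}}=-\frac{\pi+2}{\pi^2+2\pi-6}.
\]
The coefficient of $|X|^2X$ is $[a_*]-[\mathcal T_*]+o(1/K)$, which gives the limit of $A_0$.

\step{The remainder} In the variables $(X,t)$ we need first derivatives $O(K^{-3})$ and second derivatives $O(K^{-3/2})$. If every index in a sum of products occurs in at least two factors, the sum is at most the product of their $\ell^2$ norms \cite{Finner}. Since $|X|=O(K^{-1/2})$, this crude bound suffices for all second derivatives with $d\ge4$ and for first derivatives with $d=6$. The Taylor remainder of order seven also obeys both bounds.

For $d=4,5$ we use the structure of $\cK$. Take a connected graph with $j$ edges. Let two edges carry matrices of Frobenius norm one and the others $W$. Write $W$ as a bounded diagonal matrix plus a matrix of bounded Frobenius norm, expand, and contract the diagonal edges. Each resulting vertex of degree one costs a factor $\sqrt K$ and has absorbed at least two diagonal edges. So the sum is $O(K^{\lfloor(j-2)/2\rfloor/2})$. Relative to the crude bound, we gain $K^{-1/2}$ for $j=3,4$ and $K^{-1}$ for $j=5,6$.

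Including the coefficients, the first derivatives of connected terms are thus $O(K^{-1/2}K^{-3/2}K^{-1})$ for $d=4$ and $O(K^{-2}K^{-1})$ for $d=5$. For disconnected terms with $d=5$ and a component of at least three edges, they are $O(K^{-1/2}K^{-2}K^{-1/2})$. The only terms left are $|X|^4X$, $(\sum X_{in}^3)X$ and $|X|^2PX^{\circ2}P$, which are included in $\gamma$ and $\beta$. This proves (ii).

For (iii), expand the vector $P(a_i)_i$ in the same way. Its quadratic coefficient tends to $1/\pi$, and its cubic coefficients are $O(K^{-1/2})$ by parity. The terms of degree at least three, as well as $m/K$, have derivative $O(K^{-3/2})$. As $X$ changes by $O(1/K)$, they contribute $o(K^{-2})$.
\end{proof}

\section{Specialization of the hidden units}
An isolated entry of $W$ obeys, in the limit, $u'=\gamma u+u^2/2-bu^3$ with $b=5/6-1/\pi\approx0.515$. For small $\gamma<0$ this equation has two stable states, one at zero and one near $u_*=1/(2b)\approx0.971$. It has no negative one. We will move the units to the positive state one at a time, and treat the last $n_0$ together.

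We choose a large constant $C_0$, a small $\delta$, a small $\vartheta$ and a large $n_0$, in this order. All are absolute, and $K$ is taken large afterwards. By Proposition~\ref{red}, $D\Phi$ and $D^2\Phi$ are bounded on $\cK$, and a change of $\kappa$ displaces the tracked solution $W$ by only $O(1/K)$.

\subsection*{States with $k$ specialized units}
Let $1\le k\le K-n_0$, $n=K-k$ and $\nu=n/K$. Let $P_k$ project onto the zero-sum vectors supported on the first $k$ indices. Let $\bm v\perp\e$ be a unit vector that is constant on the first $k$ and on the last $n$ indices. The matrices
\[
W=uP_k+\zeta\vv
\]
are those invariant under simultaneous permutations of the first $k$ student and teacher units, and independent permutations of the last $n$. We call them \emph{symmetric}, and put $u=\zeta$ if $k=1$. Define
\[
\cB_k=\{|u-u_*|\le4\delta,\ \ 0\le\zeta\le1,\ \ |u-\zeta|\le C_0k/K\},\qquad\cB_0=\{W=0\}.
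\]
In $\cB_k$, the first $k$ diagonal entries are $u+O(1/K)$, the last $n\times n$ block has entries $\zeta k/(Kn)$, and all other entries are $O(1/K)$.

Let $\cY$ be the space of matrices supported on that block with zero row and column sums. It is an absolutely irreducible representation that occurs only once in the space of all $(Q,R)$. Hence $L=D\Phi(W)$ preserves $\cY^\perp$ and acts on $\cY$ as a scalar $\lambda$.

We describe the control by a number $\bar\gamma\in[-\delta,\delta]$. Let $\bar u$ be the root of $\bar\gamma+u/2-bu^2$ near $u_*$, and choose $\kappa$ so that $\gamma_0=\bar\gamma-A_0\bar u^2k/K$. Finally, put $\omega(V)=|WV|^2+|VW|^2$.

\begin{lemma}\label{sym}
Let $0\le k\le K-n_0$.

\textup{(a)} For $\bar\gamma=-\delta$ there is an equilibrium $W_k^-\in\cB_k$, the \emph{rest state}, with $V\cdot LV\le-\frac\delta4|V|^2$. It attracts every point within distance $\vartheta$ of $\cB_k$.

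\textup{(b)} As $\bar\gamma$ increases, this equilibrium continues through a point $W_k^0$ with $\lambda=0$ to a point $W^+_k$ with $\lambda=1/K$. All these equilibria are linearly stable on $\cY^\perp$. At $W_k^0$ we have $V\cdot LV\le-c\,\omega(V)$ for all $V$, and $u=u_*+O(1/n_0)+o(1)$ if $k\ge1$.
\end{lemma}

\begin{proof}
For $k=0$ we have $W=0$ and $L=\bar\gamma$. Let $k\ge1$. Let $f=\varphi(u)+O(1/K)$ be the difference of $\varphi$ between diagonal and off-diagonal entries of the first block, and put $h=(A_2+A_3)|W_1|^2$. Using $P(I_k\oplus0)P=P_k+\nu\vv$, Equation \eqref{nf} becomes
\begin{equation}\label{uz}
\begin{aligned}
u'&=\gamma u+f+hu-A_1u^3+O(1/K),\\
\zeta'&=\gamma\zeta+\nu(f+h\zeta)-A_1\zeta^3+\chi+O\big(\sqrt{\min(k,n)}/K\big).
\end{aligned}
\end{equation}
The term $0\le\chi\le C(k/K)\zeta^2/n$ comes from the last block. For the errors we used $|\mathcal E(W)|=O(\sqrt k/K)$. For small $n$ we used instead that $\mathcal E(uP)=O(1/K)P$ by symmetry, and $|W-uP|=O(\sqrt n)$. For large $K$ the error constants in \eqref{uz} do not depend on $C_0$. It follows that
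\begin{equation}\label{u}
\begin{aligned}
u'&=-u(u-\bar u)\big[(b-A_0k/K)(u+\bar u)-\tfrac12\big]+o(1),\\
(u-\zeta)'&=\big[\gamma+h-A_1(u^2+u\zeta+\zeta^2)\big](u-\zeta)+O(k/K).
\end{aligned}
\end{equation}
The first bracket exceeds $0.1$, the second is below $-1/2$, and $|\bar u-u_*|\le3\delta$. Also $f>0.62$, $f+h<0.68$ and $\gamma=O(\delta)$. So the vector field points strictly into $\cB_k$.

\step{The linearization} From \eqref{nf}, $\lambda=\gamma+\varphi'(\zeta k/(Kn))+(A_2+A_3)|W_K|^2+O(1/K)$. In particular $\gamma-C/K\le\lambda\le\gamma+C\zeta/n+C/K$.

Decompose $V=V_d+V_o$ orthogonally. Here $V_d=P\Delta P$, with $\Delta$ diagonal and supported on the first $k$ indices, and $(V_o)_{ii}=0$ for $i\le k$. We claim that
\begin{equation}\label{form}
V\cdot LV\le-\tfrac1{10}|V_d|^2+\big(\lambda+\tfrac\nu8+C\zeta^2/n+C/K\big)|V_o|^2-0.3\,\omega(V_o).
\end{equation}
With $\gamma,\beta$ frozen and $\mathcal E$ omitted, $L$ is a symmetric operator. It maps $V_d$ to $(\gamma+u-3bu^2+o(1))V_d$ up to an error $O(K^{-1/2})|V_d|$. Since $|W\cdot V|\le u\sqrt k|V_d|+C|V|$, and likewise for $W^{\circ2}$, the derivatives of $\gamma,\beta$ add at most
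\[
(2A_0u^2+o(1))|V_d|^2+CK^{-1/2}|V_d||V|+C|V|^2/K .
\]
Now $u_*-3bu_*^2+2A_0u_*^2<-0.13$. The cross terms are at most $0.01|V_d|^2+C|V_o|^2/K$.

On $V_o$, the terms with $\gamma$ and $\varphi$ contribute at most $(\lambda+C/K)|V_o|^2$. The $A_1$ term contributes at most $-\frac12A_1\omega(V_o)$. The squared norm of the first $k$ rows of $V_o$ is $|P_kV_o|^2+\nu|\bm v^TV_o|^2$, and similarly for columns. So the $A_2,A_3$ terms contribute at most $0.06\,\omega(V_o)+(\nu/8+C\zeta^2/n+C/K)|V_o|^2$. This proves \eqref{form}. The same proof applies to $W=uP$, with $k=K$, $\lambda$ replaced by $\gamma$, and the terms in $\nu,\zeta$ omitted. We also note that
\begin{equation}\label{om}
\omega(V_o)\ge\min(u,\zeta)^2|V_o|^2\ge0.9\,\zeta^2|V_o|^2\qquad\text{if }V\perp\cY .
\end{equation}

At an equilibrium in $\cB_k$, put $\lambda^-=\max(-\lambda,0)$. Equation \eqref{uz} gives
\begin{equation}\label{force}
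0.6\,\nu\le A_1\zeta^3+\lambda^-\zeta+C\zeta^2/n,\qquad\text{hence}\quad\nu\le1.3\,\zeta^2+1.7\,\lambda^- .
\end{equation}
The first inequality also forces $\zeta^2+\lambda^-\ge n_0/K$. Otherwise its right side would be at most $C/K+o(1/K)$, whereas $\nu\ge n_0/K$. If $\lambda\le1/K$, then \eqref{form}--\eqref{force} give
\begin{equation}\label{neg}
V\cdot LV\le-\tfrac1{10}|V_d|^2-0.7\,\lambda^-|V_o|^2-\tfrac1{10}\omega(V_o)\qquad\text{for }V\perp\cY .
\end{equation}

\step{Part (a)} For $\bar\gamma=-\delta$ and $u=\bar u$, the $\zeta$ equation is
\[
\zeta'=-\delta\zeta+\nu\big(\varphi(\bar u)+A_2\bar u^2\zeta\big)-A_1\zeta^3+O(1/n_0)+o(1).
\]
Its main part is concave and has a single zero in $[0,1]$, with slope at most $-\delta/2$ there. Together with \eqref{u}, this shows that every solution in $\cB_k$ stays within $\delta^2$ of the corresponding pair $(u,\zeta)$ after a time $s_0(\delta)$. In that convex neighborhood $\lambda=-\delta+O(\delta^2)$, and \eqref{force} holds up to $O(\delta^2)$. So $V\cdot LV\le-\frac\delta2|V|^2$ there, and all these solutions converge to one equilibrium. The bound $-\frac\delta4|V|^2$ holds in a tube of fixed radius around them. Gronwall's inequality on $[0,s_0]$ now gives $\vartheta$, independently of $k$, $n_0$ and $K$.

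\step{Part (b)} By \eqref{neg} and the implicit function theorem, the equilibrium continues as long as $\lambda\le1/K$. It cannot reach the boundary of $\cB_k$. At $\bar\gamma=\delta$ it would have $\lambda\ge\delta-o(1)$, so $\lambda$ reaches $0$ and $1/K$ earlier. At $\lambda=0$, the inequality follows from \eqref{neg}, since both sides vanish on $\cY$. Finally, $\gamma=O(1/n)$ there, which determines $u$.
\end{proof}

\subsection*{Fluctuations select a direction}
We identify equilibria of \eqref{nf} with those of \eqref{ode}, whose additional eigenvalues have negative real part by Proposition~\ref{red}(i). The next lemma is a version of the usual description of a noisy exit from a saddle; see \cite{Bakhtin}. Here $K$ is fixed and constants may depend on it, except in the stated duration.

\begin{lemma}\label{noise}
Suppose that finitely many phases lead from the rest state $z^-$ along a symmetric solution $\bar z(\alpha)$, $\alpha\ge0$, which converges exponentially to an equilibrium $z^+$. Suppose that the eigenvalue $\lambda_+$ of $\cY$ at $z^+$, in the time $\alpha$, is positive and exceeds the real parts of all other eigenvalues.

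Start \eqref{sgd} in a compact subset of the basin of $z^-$ and rest for a time $\alpha=CK^3\log N$, with a suitable absolute $C$. Then apply these phases until $e^{\lambda_+\alpha}=c\varepsilon\sqrt N$. For a suitable $c>0$, the vector $(z-z^+)/\varepsilon$ converges in law to a standard Gaussian in $\cY$, as $N\to\infty$ and then $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Put $\bar z=z^-$ for $\alpha<0$, and let $\Psi$ be the propagator of the linearization along $\bar z$. After a bounded time, at $\alpha_0$ say, the chain is in a small neighborhood of $z^-$. Stop it if it leaves a small tube around $\bar z$. For $D=z-\bar z$, variation of constants gives
\[
D(\alpha)=\Psi(\alpha,\alpha_0)D(\alpha_0)+N^{-1/2}M(\alpha)+\int_{\alpha_0}^\alpha\Psi(\alpha,\alpha')\,O\big(|D|^2+N^{-1}\big)\,d\alpha',
\]
where $M$ is $N^{-1/2}$ times the sum of the propagated martingale differences.

During the rest, $\Psi$ decays at a rate of order at least $K^{-3}$. Moment bounds on unit intervals give $\sup|M|\le N^{1/10}$ with probability tending to one. By Gronwall's inequality, $D(0)=N^{-1/2}(M(0)+o(1))$.

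For $\alpha\ge\alpha'\ge0$ we have $\|\Psi(\alpha,\alpha')\|\le Ce^{\lambda_+(\alpha-\alpha')}$. Moreover, $e^{-\lambda_+\alpha}\Psi(\alpha,\alpha')$ tends to a positive multiple of the projection onto $\cY$. Doob's inequality on unit intervals shows that $\sup_{\alpha\ge0}e^{-\lambda_+\alpha}|M(\alpha)|$ is tight. With $\varrho=N^{-1/2}e^{\lambda_+\alpha}\le c\varepsilon$, a bootstrap gives $D=O(\varrho)$ and bounds the integral by $O(\varrho^2+\varrho N^{-1/2})$.

By the martingale central limit theorem, $e^{-\lambda_+\alpha}M(\alpha)$ at the final time converges to a centered Gaussian in $\cY$. Its covariance is permutation invariant, and so is a multiple of the identity. It is not zero, because $\langle r^2(\bm\theta^TY\bm y)^2\rangle>0$ for $0\ne Y\in\cY$.
\end{proof}

Let $E_{ij}$ be the normalized projection of $\e_i\e_j^T$ onto $\cY$, for $i,j>k$.

\begin{lemma}\label{cubic}
For $n\ge n_0$, consider gradient ascent of $F(Y)=\sum Y_{ij}^3$ on the unit sphere of $\cY$. The points $E_{ij}$ are attracting, and the union of their basins is open and has full measure.
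\end{lemma}

\begin{proof}
Every trajectory converges, since $F$ is analytic. By the center-stable manifold theorem, almost no trajectory converges to a point where the Hessian has a positive eigenvalue; see \cite{Lee}. At any other critical point $Y$, the first and second order conditions give
\[
2\sum Y_{ab}V_{ab}^2\le F(Y)\big(|V|^2+(V\cdot Y)^2\big)\qquad\text{for all }V\in\cY .
\]
Let $Y_{ij}>0$ be the largest entry, so that $F(Y)\le Y_{ij}$. Taking $V=(1-1/n)E_{ij}$, we get
\[
2(1-2/n)^2\,Y_{ij}\le Y_{ij}\big((1-1/n)^2+Y_{ij}^2\big).
\]
Hence $Y_{ij}^2\ge1-O(1/n)$ and $|Y-E_{ij}|=O(n^{-1/2})$. In this neighborhood the Hessian is $-3+O(n^{-1/2})$. The point $E_{ij}$, which is critical by symmetry, is therefore the only critical point there.
\end{proof}

\subsection*{One more specialized unit}
\begin{lemma}\label{next}
Fix $K$ and $0\le k<K-n_0$, and start in a compact subset of the basin of $W_k^-$. For large $N$, finitely many phases lead into a compact subset of the basin of $W_{k+1}^-$, up to relabeling, with any prescribed probability less than one. They use $O(K^4N\log N)$ examples.
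\end{lemma}

\begin{proof}
The equilibria in Lemma~\ref{sym}(b) form a compact curve and are stable within the symmetric states. So finitely many phases traverse the curve in either direction. Apply Lemma~\ref{noise} with $z^+=W_k^+$, where $\lambda_+$ is of order $K^{-4}$. Then return to $W_k^0$ and wait for a large multiple of $\log(1/\varepsilon)$.

Along symmetric solutions the linearized flow multiplies $\cY$ by a positive scalar. Thus $V=W-W_k^0$ now has $\cY$ component $c\varepsilon Y+o(\varepsilon)$, with $Y$ Gaussian, and the rest of $V$ is $O(\varepsilon^2)$. With the required probability, $Y$ lies in a compact set of nonzero matrices whose directions belong to the basins of Lemma~\ref{cubic}. The next phase keeps the same $\kappa$, and ends when some norm $a_i$ has grown by
\begin{equation}\label{trigger}
(u_*-\vartheta/2)^2/(\pi K^2).
\end{equation}

While $V$ is small, its stable component remains $O(|V|^2)$. By symmetry, its $\cY$ component then obeys $V_\cY'=\beta_*(V_\cY^{\circ2})_\cY+O(|V|^3)$, and \eqref{nf} gives $\beta_*>0$. In the time $\int\beta_*|V_\cY|\,ds$, the direction follows the gradient of $F/3$ up to $O(|V|)$. The constants here depend on $K$, but $\varepsilon$ is chosen afterwards. Put $\iota=n_0^{-1/2}$. After a time $O(1/\varepsilon)$ and a relabeling, we have
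\[
V=yE+V_\perp,\qquad E=E_{k+1,k+1},\qquad V_\perp\perp E,\qquad|V_\perp|\le\iota y,
\]
with $y$ of order $\varepsilon$.

From here on all constants are absolute. Assume $|V_\perp|\le\sqrt\iota\,y$ and $y\le1$. Then
\begin{equation}\label{cone}
\Phi(W_k^0+V)=LV_\perp+(y^2/2-by^3)E+O\big(\iota y^2+y\,\omega(V_\perp)^{1/2}+y^2|V_\perp|\big).
\end{equation}
To check this, note that $|E-\e_{k+1}\e_{k+1}^T|=O(\iota)$, and hence the entrywise product of $E$ and $V_\perp$ is $O(\iota)|V_\perp|$. Also $W_k^0E=EW_k^0=0$, and the last $n$ rows and columns of $W_k^0$ each have norm at most $\iota$. The remaining terms bilinear in $E$ and $V_\perp$, such as $W_k^0V_\perp^TE$, are bounded by $\omega(V_\perp)^{1/2}$. The second derivatives of $\mathcal E$ and the terms from $\gamma,\beta$ are $O(K^{-1/2})$.

We use Lemma~\ref{sym}(b) to absorb the term with $\omega$ in \eqref{cone}. This gives
\[
|V_\perp|'\le Cy^2(\iota+|V_\perp|),\qquad y'=y^2\big(\tfrac12-by+O(\sqrt\iota)\big).
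\]
For $y\le u_*-\vartheta/4$, it follows that $y$ increases and $d|V_\perp|/dy\le C(\iota+|V_\perp|)/\vartheta$. So $|V_\perp|\le C(\vartheta)\iota y$, which justifies our assumption when $n_0$ is large.

By Proposition~\ref{red}(iii), $K^2a_i$ has grown by $y^2\delta_{i,k+1}/\pi+O(\sqrt\iota)$. The phase therefore ends, by \eqref{trigger}, at $y=u_*-\vartheta/2+O(\sqrt\iota)$. For $k\ge1$, the matrix $W_k^0+uE$ differs from the point of $\cB_{k+1}$ with the same $(u,\zeta)$ by $\zeta-u$ times the change of $\vv$ from $k$ to $k+1$. This difference has norm
\[
O\big(|\zeta-u|(k^{-1/2}+n^{-1/2})\big)=O(\iota).
\]
For $k=0$ we have $u_*E\in\cB_1$. In both cases the phase ends within $3\vartheta/4$ of $\cB_{k+1}$, and Lemma~\ref{sym}(a) applies. All durations outside Lemma~\ref{noise} are bounded in $\alpha$, independently of $N$.
\end{proof}

\subsection*{The last units}
\begin{lemma}\label{last}
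Let $k=K-n_0$ and $K\ge K_0(p_0)$, and start in a compact subset of the basin of $W_k^-$. For large $N$, with probability at least $1-p_0/4$, finitely many phases lead into any prescribed neighborhood of an equilibrium $W=uP$ with $u>0$, up to relabeling. They use $O(K^3N\log N)$ examples.
\end{lemma}

\begin{proof}
Now $n=n_0$ is fixed, and we enlarge $C_1$ accordingly. First take $\bar\gamma=\delta$. Eventually $\gamma\ge\delta/2$, and $\zeta'\ge(\gamma-A_1\zeta^2)\zeta+\nu/2$ by \eqref{uz}. So $\zeta$ leaves a fixed neighborhood of zero. As $K\to\infty$, system \eqref{uz} converges in $C^1$ to a triangular system with a hyperbolic equilibrium near $(\bar u,\sqrt{\delta/A_1})$ that attracts all $\zeta>0$. The symmetric solution therefore converges exponentially to a nearby equilibrium $W^+$.

By \eqref{form} and \eqref{om}, the eigenvalue $\lambda\ge\delta/2$ at $W^+$ is strictly dominant, and $\|e^{sL}\|\le e^{\lambda s}$. Apply Lemma~\ref{noise} and prolong its last phase. Since $D^2\Phi$ is bounded, we reach
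\[
W=W^++\varepsilon_1Y+O(\varepsilon_1^2),
\]
where $Y$ is a standard Gaussian in $\cY$ and $\varepsilon_1$ is small but independent of $K$. With probability at least $1-p_0/8$, the matrix $Y$ lies in a fixed compact set of matrices with distinct entries. All estimates below are uniform on this set.

Let $\hat u(s)P$ be the solution of \eqref{nf} with the same initial value of $u$. On bounded intervals of $s$, substitution in \eqref{nf} and Gronwall's inequality give
\[
W=\hat uP+P\big(0\oplus(Z-\hat uI_n)\big)P+o(1)
\]
in Frobenius norm, where the $n\times n$ matrix $Z$ solves
\begin{equation}\label{end}
Z'=\gamma(s)Z+\tfrac12Z^{\circ2}+\tfrac16Z^{\circ3}-A_1ZZ^TZ+A_2\diag(ZZ^T)Z
\end{equation}
with the limiting coefficients. By \eqref{u}, $\gamma(s)\to\bar\gamma$ exponentially in each phase. It suffices to steer \eqref{end} close to $u_*$ times a permutation matrix, ending with $\bar\gamma=0$. Indeed, by \eqref{form} the flow then contracts in a tube of fixed radius around the relabeled solution $\hat uP$, which converges to an equilibrium.

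Take $\bar\gamma=-\delta$. For $\varepsilon_1=0$, the matrix $Z$ has equal positive entries $\zeta/n$. It decays to zero, because $-\delta+\zeta/(2n)-\zeta^2/2<0$ for all $\zeta$. Near this initial condition, $\lim Z(s)e^{-\int_0^s\gamma}$ is a smooth equivariant function of the initial condition. Its derivative on $\cY$ is a positive scalar. For small $\varepsilon_1$, the limit therefore has distinct positive entries. After a long time, switch to $\bar\gamma=0$ and wait until the transient of $\gamma$ has decayed. Resetting the clock, we obtain, for an arbitrarily small $\varepsilon_2$,
\[
Z(0)=\varepsilon_2(Z^0+o(1)),\qquad|\gamma(s)|\le\varepsilon_2^2\quad(s\ge0),
\]
where $Z^0$ has distinct positive entries.

The dynamics now performs greedy matching on $Z^0$. Assume inductively that some \emph{matched} entries, in distinct rows and columns, are near $u_*$, and that the other entries in their rows and columns are $O(\varepsilon_2^2)$. Assume that the remaining \emph{free} entries satisfy
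\begin{equation}\label{ric}
Z_{ij}=\frac{\varepsilon_2}{1/Z^0_{ij}-\varepsilon_2s/2}+o(\varepsilon_2),
\end{equation}
with denominators bounded away from zero. Let $y=Z_{ab}$ be the largest free entry. Write $Z=Z_L+Z_S$, where $Z_L$ consists of $y$ and the matched entries, and argue as long as $Z_S=O(\varepsilon_2)$.

The cubic terms that are linear in $Z_S$ vanish on the support of $Z_L$ and outside its rows and columns. They couple an entry only to its transpose with respect to the matching, and their quadratic form is at most $-(A_1/2-A_2)(|Z_L^TZ_S|^2+|Z_SZ_L^T|^2)$. Hence the matched entries stay near $u_*$, and the other entries in their rows and columns stay $O(\varepsilon_2^2)$. Up to errors $O(\varepsilon_2^2y)$, we get $y'=y^2/2-by^3$ and $Z_{ij}'=Z_{ij}^2/2$ for the other free entries. Those in row $a$ or column $b$ have an additional damping term.

So $y$ approaches $u_*$ at time $(2+o(1))/(\varepsilon_2Z^0_{ab})$. Until then $\int y\,ds=O(\log(1/\varepsilon_2))$, and the errors integrate to $o(\varepsilon_2)$. The other free entries thus still satisfy \eqref{ric}, or are bounded by it in modulus if they are damped. They remain $O(\varepsilon_2)$ because the entries of $Z^0$ are distinct. After a further time $O(\log(1/\varepsilon_2))$, the damped entries are $O(\varepsilon_2^2)$. This completes the induction, and after $n$ steps $Z$ converges to $u_*$ times a permutation matrix. All durations in \eqref{end} are independent of $K$, so $K_0$ can be chosen after them.
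\end{proof}

\subsection*{Approach to the teacher}
\begin{proof}[Proof of Theorem~\ref{main}]
Initially $(Q,R)\to(I,0)$ in probability, and this point lies in the basin of $W_0^-$. Apply Lemma~\ref{next} for $k=0,\dots,K-n_0-1$, each time with failure probability $p_0/(4K)$, and then Lemma~\ref{last}. By symmetry, the phases do not depend on which units were selected. After $O(K^5N\log N)$ examples we are arbitrarily close to a state
\[
R=R_1P+R_0\e\e^T,\qquad S=S_1P+S_0\e\e^T,\qquad R_1>0 .
\]
We show that gradient flow of the generalization error, which is \eqref{ode} without the $\eta^2$ term, leads from this state to the teacher. This symmetric class was also studied in \cite{SS,Tian}.

The flow preserves the form of $R$ and $S$. While $R_0,S_0,m$ are bounded, we have $a_i=a=1+m/K$ and $R_1^2+S_1=1+O(1/K)$, and the off-diagonal entries of $\Gamma$ and $\rho$ are $O(1/K)$. Thus
\[
\dot R_0/K=-\tfrac\pi2(R_0-1)+O(1/K),\qquad \dot S_0/K=-(\pi+O(1/K))S_0,\qquad \dot m/K=-m+O(1).
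\]
For large $K$ the last constant does not depend on the bound for $m$. So these variables stay bounded, $S_0\to0$, and eventually $R_0=1+O(1/K)$. If $G_1$ is the eigenvalue of $G$ on $\e^\perp$, then
\[
\dot S_1=-2G_1S_1,\qquad\dot R_1=-G_1R_1+\arcsin\rho_{11}-\arcsin\rho_{12}\ge(1/a-G_1)R_1 .
\]
Hence $R_1$ stays positive and $R_1/\sqrt{S_1}$ grows exponentially. So $S_1\to0$ and eventually $R_1=1+O(1/K)$. After a finite time, all differences $\bm D_i=\bm J_i-\bm B_i$ have norm $O(1/K)$.

Consider any weights with $\max_i|\bm D_i|=O(1/K)$, and put $|D|^2=\sum|\bm D_i|^2$ and $r_0=\sum\theta(y_i)\bm D_i\cdot\bm\xi$. As in the Hessian computation of \cite{SYS}, with $D_{ij}=\bm D_i\cdot\bm B_j$,
\[
\langle r_0^2\rangle=\tfrac14\Big|\sum_i\bm D_i\Big|^2+\tfrac14|D|^2+\frac1{2\pi}\sum_{i\ne j}(D_{ii}D_{jj}+D_{ij}D_{ji})\ge\Big(\frac14-\frac1{2\pi}\Big)|D|^2 .
\]
Both $r$ and $r_1=\sum\theta(x_i)\bm D_i\cdot\bm\xi$ differ from $r_0$ by at most $\sum|\bm D_i\cdot\bm\xi|\,1_{\Omega_i}$, where $\Omega_i=\{|y_i|\le|\bm D_i\cdot\bm\xi|\}$. Except with probability $O(e^{-cK^{0.2}})$, the event $\Omega_i$ implies $|y_i|\le K^{-0.9}$. Since the $y_i$ are independent, $\Omega_i$ has probability $O(K^{-0.9})$ and $\Omega_i\cap\Omega_j$ has probability $O(K^{-1.8})$ for $i\ne j$. By H\"older's inequality, the mean square of the difference is $O(K^{-0.81}+K\cdot K^{-1.62})|D|^2$. For large $K$ we conclude that
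\begin{equation}\label{cvx}
\langle rr_1\rangle\ge\tfrac34\langle r^2\rangle,\qquad\langle r^2\rangle\ge\tfrac1{12}|D|^2 .
\end{equation}
Along the symmetric gradient flow all $|\bm D_i|$ are equal and $\frac d{dt}|D|^2=-4\pi\langle rr_1\rangle$. So this flow converges to the teacher. A phase of bounded duration with a sufficiently small constant $\eta$ follows it until $|D|^2\le p_0/(4K^2)$.

In the last phase take $\eta=1/K$. By homogeneity, $\langle r^2|\bm\xi|^2\rangle=(N+2)\langle r^2\rangle$. As long as $|D|\le1/K$, Equations \eqref{sgd} and \eqref{cvx} give
\[
\big\langle|D^{\mu+1}|^2\big\rangle\le|D^\mu|^2-\frac1{KN}\Big(\frac32-\frac{N+2}N\Big)\langle r^2\rangle\le\Big(1-\frac1{30KN}\Big)|D^\mu|^2 .
\]
If this phase starts at step $\mu_1$, then $e^{(\mu-\mu_1)/(30KN)}|D^\mu|^2$, stopped when it exceeds $K^{-2}$, is a nonnegative supermartingale. It exceeds $K^{-2}$ with probability at most $p_0/4$. The failure probabilities add up to $3p_0/4+o(1)$ as $N\to\infty$, which proves the theorem.
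\end{proof}

\section{Discussion}
For a wide orthonormal teacher and sufficiently high input dimension, the spurious minima of the ReLU SCM can be avoided without additional units and without changing the direction of the on-line update. Near $\eta=8/((\pi-1)K)$, the $\eta^2$ term balances the linear instability of the plateau. The weak preference for positive overlaps then assigns one teacher unit to each student unit while all overlaps are still of order $1/K$. The learning process itself thus produces the small diagonal excess in $R_{in}$ that is usually imposed as an initial condition.

The schedule is finely tuned, and the proof gives no explicit values for $K_0$ or $N_0$. We have not optimized the power $K^5$. We also have not proved that a small constant learning rate fails with high probability; the evidence for frequent failure is numerical \cite{SaSh,HLS}. Future work could determine whether a monotone schedule suffices, whether $N$ can be polynomial in $K$, and how the mechanism changes for correlated teacher vectors.

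\begin{thebibliography}{99}\footnotesize
\bibitem{BS} M. Biehl and H. Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A}, 28, 1995.
\bibitem{SS} D. Saad and S. A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 52, 1995.
\bibitem{RU} G. Reents and R. Urbanczik. Self-averaging and on-line learning. \emph{Phys. Rev. Lett.}, 80, 1998.
\bibitem{Goldt} S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. \emph{NeurIPS}, 2019.
\bibitem{SB} M. Straat and M. Biehl. On-line learning dynamics of ReLU neural networks using statistical physics techniques. \emph{ESANN}, 2019. arXiv:1903.07378.
\bibitem{SaSh} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem{AF} Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. \emph{NeurIPS}, 2021.
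\bibitem{HLS} J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
\bibitem{XD} W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. \emph{COLT}, 2023.
\bibitem{LLWW} B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
\bibitem{Tian} Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. \emph{ICML}, 2017.
\bibitem{Zhong} K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.
\bibitem{GLM} R. Ge, J. D. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}, 2018.
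\bibitem{LMZ} Y. Li, T. Ma and H. R. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. \emph{COLT}, 2020.
\bibitem{AS} S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. arXiv:2106.06251, 2021.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem{OSB} E. Oostwal, M. Straat and M. Biehl. Hidden unit specialization in layered neural networks: ReLU vs.\ sigmoidal activation. \emph{Physica A}, 564, 2021.
\bibitem{BSA} M. Biehl, E. Schl\"osser and M. Ahr. Phase transitions in soft-committee machines. \emph{Europhys. Lett.}, 44, 1998.
\bibitem{PS} C. Peterson and B. S\"oderberg. A new method for mapping optimization problems onto neural networks. \emph{Int. J. Neural Syst.}, 1, 1989.
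\bibitem{SR} D. Saad and M. Rattray. Globally optimal parameters for on-line learning in multilayer neural networks. \emph{Phys. Rev. Lett.}, 79, 1997.
\bibitem{Van} A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. \emph{Dynamics Reported}, 2, 1989.
\bibitem{Finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.
\bibitem{Bakhtin} Y. Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields}, 150, 2011.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem{SYS} I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. \emph{COLT}, 2021.
\end{thebibliography}
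\end{document}
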